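# A FORK before the ROAD: Testing Whether Correlation Matters in High Dimensional Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers such as the Regularized Optimal Affine Discriminant (ROAD) are motivated by the gap between the Fisher discriminant and the independence rule. We ask how many observations it takes to find out whether a given problem has such a gap. For two Gaussian classes with $p$ features and a well conditioned correlation matrix, the answer is of order $p^{3/4}$. If only $s$ features differ in mean, it is of order $\sqrt p+s\log(1+p^{3/4}/s)$. More generally, we determine the smallest detectable loss of efficiency, up to constant factors, for every sample size, every sparsity level and every signal strength bounded away from zero. The rate has five polynomial regimes. It is attained by a Fisher-Or-independence Rule checK (FORK), which screens the features at two thresholds. A gap can be detected at sample sizes where no classifier is able to profit from it.

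## 1. Introduction

In genomic studies the features far outnumber the subjects, and classifiers often ignore the correlation among them. Bickel and Levina (2004) showed that this independence rule, also called naive Bayes, can outperform the plug-in Fisher rule. Fan and Fan (2008) added feature selection to control the accumulation of noise. Fan, Feng and Tong (2012) argued that much can be lost in this way, and proposed ROAD to recover the loss. Their comparison of the two rules is made at the population level. An analyst who has only a sample would like to know whether there is anything to recover.

We observe $n$ independent vectors from each of the classes $\mathcal N_p(\mu_i,D^{1/2}\Sigma D^{1/2})$, $i=1,2$. Here $\Sigma$ is a correlation matrix, $D$ is the diagonal matrix of variances, and all parameters are unknown. Let $\mu=D^{-1/2}(\mu_2-\mu_1)/2$. The population Fisher and independence rules have error rates $1-\Phi(\Delta^{1/2})$ and $1-\Phi(\Gamma^{1/2})$, where
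$$
\Delta=\mu^T\Sigma^{-1}\mu,\qquad \Gamma=\|\mu\|^4/\mu^T\Sigma\mu .
$$
Fan, Feng and Tong measure relative efficiency by $\Delta/\Gamma\ge1$. Our problem is to test
$$
H_0:\ \Delta/\Gamma=1\qquad\text{against}\qquad H_1:\ \Delta/\Gamma\ge1+\varepsilon. \tag{1}
$$

Two examples show that the size of the correlations does not settle (1). If $\Sigma$ is an equi-correlation matrix and the entries of $\mu$ sum to zero, then $H_0$ holds however strong the correlation is. Now take $\mu=e_1$ and
$$
\Sigma=I+\rho(e_1b^T+be_1^T),\qquad b=(0,\pm1,\dots,\pm1)^T/\sqrt{p-1}. \tag{2}
$$
Then $\Gamma=1$ and $\Delta=1/(1-\rho^2)$. With $\rho=0.9$ and $p=10^4$, no correlation exceeds $0.01$. Yet the independence rule has error $15.9\%$ and the Fisher rule has error $1.1\%$.

Several neighbouring problems are understood. A mean difference of fixed size can be detected with order $\sqrt p$ observations (Bai and Saranadasa, 1996; Chen and Qin, 2010). Cai and Ma (2013) found the minimax rate for testing $\Sigma=I$. Ramdas et al. (2016) proved lower bounds for testing that a cross-covariance vanishes, and the first term of our rate is of their type. Tests that a *known* vector is an eigenvector go back to Anderson (1963).

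The closest work concerns explained variance in regression with unknown covariance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Kong and Valiant estimate the moments $\beta^T\Sigma^k\beta$ by chains of inner products, with error of order $p^{(k-1)/2}/n^{k/2}$. We borrow this device. Its case $k=4$, transferred to our model, already indicates that order $p^{3/4}$ observations suffice for fixed $\varepsilon$. Their lower bounds concern estimation of the residual variance and do not cover (1). To our knowledge, problem (1) has not been studied in high dimensions. The necessity of $p^{3/4}$ is new, as is the sharp dependence on $\varepsilon$, sparsity and signal strength.

Section 2 reformulates the problem and describes the rate. Section 3 constructs FORK, and Section 4 gives the matching bounds. Section 5 is a discussion. Proofs are in the appendix.

## 2. When Naive Bayes Is Efficient

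Fix $\kappa>1$. For $1\le s\le p$ and $\tau\ge1$, we consider all parameters with
$$
\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad \|\mu\|_0\le s,\qquad \|\mu\|^2\ge\tau. \tag{3}
$$
No sparsity is imposed on $\Sigma$, $\Sigma^{-1}$ or $\Sigma^{-1}\mu$.

Let $\lambda_j$ be the eigenvalues of $\Sigma$ and $a_j$ the coordinates of $\mu$ in its eigenbasis. Let $\Lambda$ and $\Lambda'$ be independent, each equal to $\lambda_j$ with probability $a_j^2/\|\mu\|^2$. Define
$$
V(\mu,\Sigma)=\min_\lambda\frac{\|(\Sigma-\lambda I)\mu\|^2}{\|\mu\|^2}=\operatorname{Var}\Lambda .
$$
Since $\Delta/\Gamma=E\Lambda\cdot E\Lambda^{-1}=1+\frac12E\{(\Lambda-\Lambda')^2/(\Lambda\Lambda')\}$, we have
$$
\kappa^{-2}V\le\Delta/\Gamma-1\le\kappa^2V. \tag{4}
$$
Thus (1) asks whether an unknown vector is an eigenvector of an unknown matrix, possibly when neither can be estimated.

To state the rate, put
$$
h=\min\Big\{\frac n{\sqrt p},\sqrt{s\log p}\Big\},\qquad y_1=\frac{p\sqrt\tau}{s\sqrt n},\qquad y_2=\frac p{sh},
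$$
and let $r=r_1+r_2+r_3$, where
$$
r_1=\frac{\sqrt p}n,\qquad r_2=\frac s{n\tau}\log(1+y_1),\qquad r_3=\frac{\sqrt p}n\cdot\frac{sh}{n\tau}\log(1+y_2). \tag{5}
$$
Think of $\mu$ as a strong part, whose coordinates can be identified, plus a weak part, whose coordinates cannot. The form $\|(\Sigma-\lambda I)\mu\|^2$ then has a strong–strong, a strong–weak and a weak–weak term. Roughly, $r_1,r_2,r_3$ are the costs of these three terms.

**Table 1.** Order of $r$ for $\tau=1$, ignoring logarithms. For $n\ge p$ it is always $\sqrt p/n$.

| Sparsity | Successive rates as $n$ grows from $\sqrt p$ to $p$ |
|---|---|
| $s\le p^{1/2}$ | $\sqrt p/n$ |
| $p^{1/2}<s\le p^{3/5}$ | $s/n$ until $n=p^2/s^2$, then $p/n^{3/2}$ |
| $p^{3/5}<s\le p^{2/3}$ | $s/n$ until $n=\sqrt{ps}$, then $s^{3/2}\sqrt p/n^2$ until $n=s^3/p$, then $p/n^{3/2}$ |
| $s>p^{2/3}$ | $s/n$ until $n=p^{3/2}/s$, then $p^{3/2}/n^2$ |

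## 3. Fisher-Or-independence Rule Check

### 3.1 FORK

Split the data into five folds, each with $m=\lfloor n/5\rfloor$ observations per class. For $i=0,\dots,4$, let $\hat\mu_i$ be half the difference of the class means in fold $i$, and let $\hat\Sigma_i$ be the pooled covariance. For a set $S$, the vector $x_S$ is $x$ with its entries outside $S$ set to zero.

1. **Standardize.** Divide each feature, in all folds, by its pooled standard deviation in fold 0.

2. **Screen twice.** With $t_j$ the two-sample $t$-statistics of fold 0, put
$$
A=\{j:t_j^2\ge8\log y_1\},\qquad S=\{j\in A:t_j^2\ge8\log y_2\},\qquad T=A\setminus S.
$$
If $n>p$, take $A=S=\{1,\dots,p\}$ instead. Write $x_i=(\hat\mu_i)_A$.

3. **Estimate the eigenvalue.** Let $\hat\lambda$ be $x_1^T\hat\Sigma_1x_2/x_1^Tx_2$, clipped to $[0,2\kappa]$. Put $\hat Q=(\hat\Sigma_3-\hat\lambda I)(\hat\Sigma_4-\hat\lambda I)$.

4. **Regularize.** Let $\|H\|_{(s)}$ be the maximum of $|v^THv|$ over $s$-sparse unit vectors $v$. If $n\le\sqrt{ps\log p}$, put $\tilde Q=0$. Otherwise let $\tilde Q$ minimize $\|H-\hat Q\|_{(s)}$ over symmetric $H$ with operator norm at most $4\kappa^2$.

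5. **Decide.** Reject $H_0$ if $U>C_0\,r\,x_1^Tx_2$, where
$$
U=x_3^T\hat Qx_4+x_{3,T}^T(\tilde Q-\hat Q)x_{4,T}. \tag{6}
$$

The matrix $\hat Q$ is conditionally unbiased for $(\Sigma-\hat\lambda I)^2$, but its large spectrum amplifies the noise in the means. In (6) it is replaced by a bounded matrix on the weak–weak block only. The bias is small there because the true mean on $T$ is both sparse and short.

### 3.2 Computation

We know no polynomial algorithm for the minimization in step 4. It is needed only when $s<p^{2/3}$ and $\sqrt{ps\log p}<n\le p$. In all other cases $T$ is empty or $\tilde Q=0$, and FORK takes $O(np)$ operations.

## 4. Sampling Properties

### 4.1 The minimax separation rate

The *risk* of a test is the sum of its largest type I and type II error probabilities over (3). Fix $\delta\in(0,1)$. The positive constants $c,C,C_0,p_0$ below depend only on $\kappa$ and $\delta$, and we assume $p\ge p_0$.

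**Theorem 1.** *If $Cr\le\varepsilon\le1$, then FORK has risk at most $\delta$.*

**Theorem 2.** *If $\varepsilon\le c\min(1,r)$, then every test has risk at least $1-\delta$.*

**Remark 1.** For $r_1$ and $r_3$, the lower bound uses a null with $\Sigma=I$. For $r_2$ we use a null in which $\Sigma-I$ has rank of order $p$, and the correlations of the strong and weak parts of $\mu$ with the other features cancel exactly. Under the alternative they add. The data do not reveal which has happened.

**Remark 2.** The upper bound on the spectrum cannot be dropped. Let $\Sigma$ be the equi-correlation matrix with known $\rho\in(0,1)$. Compare $\mu=(e_1-e_2)/\sqrt2$ with $\mu+p^{-1}(1,\dots,1)^T$. The first satisfies $H_0$, while for the second $\Delta/\Gamma\to1/(1-\rho)$. With class means $\mp\mu$, the Kullback–Leibler divergence between the two samples is $n/[p\{1+(p-1)\rho\}]$. Hence order $p^2$ observations are necessary in this model when $s=p$.

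### 4.2 Sample sizes

Let $n^*$ be the smallest $n$ at which some test has risk at most $1/3$.

**Corollary 1.** *There is $\varepsilon_0=\varepsilon_0(\kappa)>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and large $p$.*

*(a) If $s=p$, then, with constants depending only on $\kappa$,*
$$
n^*\asymp\frac{\sqrt p}{\varepsilon}+\frac{p^{3/4}}{\sqrt{\varepsilon\tau}}.
$$

*(b) If $\tau=1$, then, with constants depending only on $\kappa$ and $\varepsilon$,*
$$
n^*\asymp\sqrt p+s\log\big(1+p^{3/4}/s\big).
$$

*In both cases FORK attains this order in $O(np)$ operations.*

Sparsity of the mean difference therefore starts to help only below $s=p^{3/4}$, and it never brings the sample size below order $\sqrt p$.

### 4.3 Detecting the gain and collecting it

In example (2), order $\sqrt p$ observations reveal that the Fisher rule is better. A standard information bound shows that using this fact takes order $p$.

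**Proposition 1.** *In (2), let $\rho^2\le1/2$, let the class means be $\mp e_1$, let $D=I$, and draw the signs in $b$ uniformly. Every classifier trained on the sample has average error at least $1-\Phi(\Gamma^{1/2})-C(n/p)^{1/4}$.*

## 5. Discussion

For dense signals of fixed strength, detecting a mean difference takes order $p^{1/2}$ observations. Detecting that correlation matters takes order $p^{3/4}$, and profiting from it takes at least order $p$ in the worst case. A study too small to improve on naive Bayes can thus show that a larger one would. Structure such as the $L_1$ bound of ROAD is what allows the gain to be collected sooner.

Our results are about rates. The threshold $C_0$ is conservative, FORK uses $s$, $\tau$ and $\kappa$, and we report no numerical study. Exact calibration, adaptation and non-Gaussian data are left open. It is also open whether a polynomial-time test can attain $r$ in the two middle rows of Table 1.

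## Appendix A. Proofs

We write $\lesssim$ for inequalities up to constants depending only on $\kappa$ and $\delta$. For matrices, $\|\cdot\|$ is the operator norm. We use the Orlicz norms $\psi_1$ and $\psi_2$, the Hoeffding and Bernstein inequalities, and nets as in Vershynin (2018, Chapters 2 and 4).

### A.1 Proof of Theorem 1

By taking $C$ large we may assume that $r$ is below any prescribed constant. In particular $n\ge\sqrt p$, $h\ge1$ and $1/n\le r$. We use finitely many probability bounds, with constants chosen so that all hold together with probability at least $1-\delta/2$.

**Step 1 (standardization).** Standardizing replaces $(\mu,\Sigma)$ by $(G\mu,G\Sigma G)$, where $G$ is diagonal and $G_{jj}^{-2}\sim\chi^2_{2m-2}/(2m-2)$. Since $n\ge\sqrt p$, all $G_{jj}^2$ lie in $[1/2,2]$ with probability tending to one. Also $E\|(G^2-I)\mu\|^2\lesssim\|\mu\|^2/n$. From
$$
(G\Sigma G-\lambda I)G\mu=G\{(\Sigma-\lambda I)\mu+\Sigma(G^2-I)\mu\}
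$$
we see that the new value $V'$ of $V$ satisfies $V'\lesssim V+1/n$ and $V\lesssim V'+1/n$.

Condition on $\hat\Sigma_0$ and call the new parameters $(\mu,\Sigma)$ again. Now $\|\Sigma\|\le2\kappa$, $\Sigma_{jj}\le2$ and $\|\mu\|^2\ge\tau/2$. The remaining sample means and covariances are mutually independent. By (4), it suffices to distinguish $V\lesssim r$ from $V\gtrsim\varepsilon$.

**Step 2 (screening).** If $\mu_j=0$, then $P(t_j^2\ge8\log y)\le(y\vee1)^{-2}$. If feature $j$ fails this threshold, then $y>1$ and
$$
\mu_j^2\lesssim n^{-1}\log y+(\hat\mu_{0j}-\mu_j)^2 .
$$
Put $\nu=\mu_A$. For $n\le p$, Markov's inequality gives
$$
|A|\lesssim s+\frac p{(y_1\vee1)^2},\qquad |S|\lesssim s+\frac p{(y_2\vee1)^2},
$$
$$
\|\mu-\nu\|^2\lesssim\tau r_2,\qquad \|\nu_T\|^2\lesssim\frac sn\log(1+y_2)\le\frac pn. \tag{7}
$$
For $n>p$, (7) is trivial. Condition on fold 0 and put $M=\|\nu\|^2$, so that $M\asymp\|\mu\|^2\gtrsim\tau$. Since $V^{1/2}$ is a Lipschitz function of $\mu/\|\mu\|$,
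$$
|V(\nu,\Sigma)^{1/2}-V(\mu,\Sigma)^{1/2}|\lesssim\sqrt r. \tag{8}
$$

Let $R_A=1+|A|/(n\tau)$ and $R_S=1+|S|/(n\tau)$. We claim that
$$
r_1\sqrt{R_SR_A}\lesssim r,\qquad R_A^2/n\lesssim r. \tag{9}
$$
The first bound is clear for $n>p$. For $n\le p$, the bound on $|A|$ gives
$$
r_1\sqrt{\frac{|A|}{n\tau}}\lesssim r_1\Big(1+\frac s{n\tau}\Big)+\frac s{n\tau}(y_1\wedge1)\lesssim r .
$$
Here $r_1s/(n\tau)\lesssim r_3$ because $h\log\{1+p/(sh)\}$ increases in $h$ and $h\ge1$.

As $|S|\le|A|$, it remains to bound $r_1\sqrt{|S||A|}/(n\tau)$.

- If $y_2\le1$, it is at most $r_1p/(n\tau)\lesssim r_3$.
- If $y_2>1$, then $s\le n\tau$. Otherwise $n<s$, so $h=n/\sqrt p$ and $r_3\ge\log2$, whereas $r$ is small. Also $\sqrt{|S||A|}\lesssim\sqrt{s|A|}+sh$. The first summand is covered by the last display and the second by $r_3$.

This proves the first bound in (9). The second follows from it, because $R_A\le1+p/n$ gives
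$$
R_A^2/n\le1/n+r_1^2+r_1^2R_A .
$$

**Step 3 (the eigenvalue).** We use two moment bounds. First, let $x,x'$ be independent, with mean $a$ and covariance of norm $O(1/n)$. For a fixed symmetric $H$ with $\|H\|\lesssim1$,
$$
\operatorname{Var}(x^THx')\lesssim\|Ha\|^2/n+p/n^2. \tag{10}
$$
Second, let $E_i=\hat\Sigma_i-\Sigma$. For fixed $z,z'$, the quantity $z^TE_iz'$ is distributed as an average of $2m-2$ independent centred variables of $\psi_1$-norm $O(\|z\|\|z'\|)$. Hence
$$
E(z^TE_iz')^2\lesssim\|z\|^2\|z'\|^2/n,\qquad E\|E_iz\|^2\lesssim p\|z\|^2/n. \tag{11}
$$

By (10), $x_1^Tx_2\in[M/2,2M]$ with the required probability. Put $\bar\lambda=\nu^T\Sigma\nu/M$. Since $E\|x_i\|^2\lesssim MR_A$, the centred variable $x_1^T(\hat\Sigma_1-\bar\lambda I)x_2$ has variance at most a constant times
$$
M/n+p/n^2+M^2R_A^2/n\lesssim M^2r .
$$
Clipping only reduces the error, so $(\hat\lambda-\bar\lambda)^2\lesssim r$.

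Condition on folds 1 and 2. Put $B=\Sigma-\hat\lambda I$, $Q=B^2$ and $F=\|B\nu\|^2$. Then $\|Q\|\le4\kappa^2$ and
$$
F/M=V(\nu,\Sigma)+(\hat\lambda-\bar\lambda)^2. \tag{12}
$$

**Step 4 (the regularized matrix).** Suppose that $T$ is not empty, so $n\le p$. We show that
$$
\|\tilde Q-Q\|_{(s)}\lesssim h\sqrt p/n. \tag{13}
$$
If $n\le\sqrt{ps\log p}$, the right side is one and there is nothing to prove. Otherwise $s\log p<n^2/p\le n$.

Fix a unit vector $v$ and let $\ell=3s\log p$. For a standard Gaussian matrix $Z$ and a unit vector $e$, we can write
$$
Z^TZe=\|Ze\|^2e+\|Ze\|g,
$$
where $g$ is standard Gaussian on $e^\perp$. Chi-squared tail bounds therefore give $\|\hat\Sigma_4v\|\lesssim\sqrt{p/n}$ with probability $1-O(e^{-\ell})$. Apply Bernstein's inequality to both terms of
$$
v^T(\hat Q-Q)v=v^TE_3(\hat\Sigma_4-\hat\lambda I)v+v^TBE_4v,
$$
conditioning on $\hat\Sigma_4$ for the first. The sum is $O(\sqrt{p\ell}/n)$ with probability $1-O(e^{-\ell})$.

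Take a $1/4$-net of the unit sphere on each support of size $s$. There are at most $(9p)^s$ points in all, so a union bound gives $\|\hat Q-Q\|_{(s)}\lesssim\sqrt{ps\log p}/n$. Since $Q$ is feasible in the definition of $\tilde Q$, (13) follows.

**Step 5 (the statistic).** From (6),
$$
U=x_3^TQx_4+x_{3,S}^T(\hat Q-Q)x_4+x_{3,T}^T(\hat Q-Q)x_{4,S}+x_{3,T}^T(\tilde Q-Q)x_{4,T}.
$$
By (10), the first term has mean $F$ and variance $O(Fr+r^2)$.

For the two middle terms, $\hat Q-Q=E_3B+BE_4+E_3E_4$ and (11) give
$$
E\{z^T(\hat Q-Q)z'\}^2\lesssim\frac{\|Bz\|^2\|z'\|^2+\|z\|^2\|Bz'\|^2}n+\frac{p\|z\|^2\|z'\|^2}{n^2}.
$$
By (7), $E\|Bz\|^2\lesssim F+p/n$ when $z$ is any of $x_i,x_{i,S},x_{i,T}$. Moreover $E\|x_{i,S}\|^2\lesssim MR_S$. By (9), each middle term thus has mean square at most a constant times
$$
(F+p/n)MR_A/n+r_1^2M^2R_SR_A\lesssim FMr+M^2r^2 .
$$

For the last term, condition on $\tilde Q$, which is independent of $x_3$ and $x_4$. The vector $\nu_T$ is $s$-sparse, so (7) and (13) bound the mean by $O(\tau r_3)$. By (7) and (10), the variance is $O(r^2)$.

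Altogether,
$$
|U/M-F/M|\lesssim r+\sqrt{rF/M}.
$$
Under $H_0$, (8) and (12) give $F/M\lesssim r$, so $U/M\lesssim r$. Under $H_1$ they give $F/M\gtrsim\varepsilon$, and then $U/M\gtrsim\varepsilon$, provided that $C$ is large. Choosing first $C_0$ and then $C$ completes the proof. ∎

### A.2 Proof of Theorem 2

We construct pairs of priors that put mass $1-o(1)$ on the two hypotheses and give close laws for the data. The risk of any test is then at least one minus the total variation distance, up to $o(1)$. Here $o(1)$ refers to $p\to\infty$ and is uniform in the other parameters. By (4), separation may be measured by $V$.

Let $N=2n$ and $d=\lfloor p/2\rfloor$. Let $\eta\le1/3$ be a small constant, chosen last; implied constants do not depend on it. The class means are $\mp\mu$ and the covariance is $(I+\Omega)/2$. An observation can then be written as
$$
\mp\mu+z_i/\sqrt2+\xi_i/\sqrt2,\qquad z_i\sim\mathcal N(0,I),\quad\xi_i\sim\mathcal N(0,\Omega).
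$$
We reveal $\xi_1,\dots,\xi_N$, which can only make testing easier. By sufficiency, the rest of the data reduces to $W\sim\mathcal N(2\sqrt n\,\mu,I)$. Within each pair the prior on $\mu$ is the same, so the law of $W$ is the same.

We use two elementary facts. If $L_H$ is the density of $\mathcal N(0,I+H)$ relative to $\mathcal N(0,I)$, Gaussian integration gives
$$
E_{\mathcal N(0,I)}L_HL_{H'}=\det(I-HH')^{-1/2}\qquad(\|H\|,\|H'\|<1). \tag{14}
$$
Also, if $\|X\|_{\psi_1}\le x\le1$, then $Ee^{|X|}\le2^x$ by Jensen's inequality.

**The prior on the mean.** For $s\ge p^{1/3}$, let $k=\lfloor s/4\rfloor$ and $L=\lfloor p/(3k)\rfloor$, so that $k\asymp s$ and $L\asymp p/s$. Set aside the first coordinate, a block $\mathcal I$ of $k$ groups of $L$ coordinates, and a block $\mathcal J$ of $d$ coordinates. Any other coordinates are independent noise.

Let $\zeta_1,\dots,\zeta_k$ be independent and uniform on the $2L$ signed basis vectors of $\mathbb R^L$. Let $u$ equal $k^{-1/2}(\zeta_1,\dots,\zeta_k)$ on $\mathcal I$ and zero elsewhere. For a parameter $y>0$, put
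$$
\mu=\sqrt\tau\,e_1+\sqrt{\tau'}\,u,\qquad\tau'=\min\Big\{\tau,\frac{\eta k\log(1+y)}{4n}\Big\}. \tag{15}
$$

**Lemma 1.** *Let $u,u'$ be conditionally independent draws from the posterior given $W$. Put $q=u^Tu'$ and $\pi=\min\{1,\sqrt{1+y}/L\}$. Then, unconditionally,*
$$
0\le Eq\le\frac{\eta y}L,\qquad\|q-Eq\|_{\psi_2}^2\lesssim\frac1{k\log(1+1/\pi)},\qquad\|q-Eq\|_{\psi_1}\lesssim\sqrt{\frac\pi k}+\frac1k .
$$

*Proof.* The groups are independent. Hence $q$ is the average of $k$ independent copies of $X=\zeta^T\zeta'\in\{0,\pm1\}$.

In one group we observe $a\zeta$ plus standard noise, where $a^2=4n\tau'/k\le\eta\log(1+y)$. Relative to pure noise, the likelihood is $\ell_\zeta(w)=\exp(a\zeta^Tw-a^2/2)$. Its prior average is
$$
\bar\ell(w)=e^{-a^2/2}L^{-1}\sum_j\cosh(aw_j)\ge e^{-a^2/2}.
$$
Write $E_0$ for expectation under pure noise, and $E_*$ for expectation over independent prior draws $\zeta,\zeta'$. Then
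$$
E\phi(X)=E_0\big[\bar\ell^{-1}E_*\{\phi(\zeta^T\zeta')\ell_\zeta\ell_{\zeta'}\}\big].
$$
The inner expectation is nonnegative for $\phi(x)=|x|$. It is also nonnegative for $\phi(x)=x$, being a squared norm. In both cases we may replace $\bar\ell^{-1}$ by $e^{a^2/2}$ and use $E_0\ell_\zeta\ell_{\zeta'}=e^{a^2\zeta^T\zeta'}$. This gives
$$
0\le EX\le\frac{e^{a^2/2}\sinh a^2}L\le\frac{e^{2a^2}-1}{2L}\le\frac{\eta y}L,
$$
$$
P(X\ne0)\le\frac{e^{a^2/2}\cosh a^2}L\le\frac{\sqrt{1+y}}L .
$$
Thus $EX^2\le\pi$ and $E\exp\{X^2\log(1+1/\pi)\}\le2$. The inequalities of Hoeffding and Bernstein give the two norm bounds. ∎

**Step 1 (the term $r_1$).** Let $b$ have independent uniform entries $\pm d^{-1/2}$ on $\mathcal J$ and zeros elsewhere. For a unit vector $u$ supported outside $\mathcal J$, compare
$$
\Omega=I\qquad\text{with}\qquad\Omega=I+\rho(ub^T+bu^T), \tag{16}
$$
where $\rho^2=\eta h_*\sqrt p/n$ for some $h_*\le n/\sqrt p$. Both covariances have unit diagonal, and they satisfy (3) for small $\eta$. The first satisfies $H_0$.

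Let $b'$ be an independent copy of $b$, and put $q_b=b^Tb'$. For the perturbations $H,H'$ built from $(u,b)$ and $(u',b')$, we have $\det(I-HH')=(1-\rho^2qq_b)^2$. Apply (14) conditionally on $W$. The chi-squared divergence between the two laws satisfies
$$
1+\chi^2=E(1-\rho^2qq_b)^{-N}\le Ee^{2N\rho^2|qq_b|}\le E\exp\{2\eta(h_*^2q^2+pq_b^2)\}. \tag{17}
$$
Since $\|\sqrt p\,q_b\|_{\psi_2}\lesssim1$, we get $\chi^2\lesssim\eta$ whenever $\|h_*q\|_{\psi_2}\lesssim1$.

First take $\mu=\sqrt\tau e_1$, $u=e_1$ and $h_*=\min(1,n/\sqrt p)$. Then $q=1$, and the alternative has $V=\rho^2/4=\eta\min(1,r_1)/4$.

This proves the theorem when $n<\sqrt p$. It also does so when $n\ge\sqrt p$ and $s<p^{1/3}$, since then $r_2+r_3\lesssim s(\log p)/n\lesssim r_1$. From now on assume $n\ge\sqrt p$ and $s\ge p^{1/3}$.

**Step 2 (the term $r_3$).** Use (15) and (16) with $y=p/(sh_*)$, where
$$
h_*=h\ \text{ if }s<p^{2/3},\qquad h_*=\min(n/\sqrt p,\sqrt s)\ \text{ if }s\ge p^{2/3}.
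$$
Note that $h_*\ge1$, so $y\le p/s$. If $h_*\ne h$, then $y\le1$, and so $h_*\log(1+y)\gtrsim p/s\ge h\log(1+y_2)$. Replacing $h$ by $h_*$ therefore costs at most a constant factor in $r_3$.

The alternative has
$$
V=\frac{\rho^2\tau'}{4(\tau+\tau')}\ge\frac{\rho^2\tau'}{8\tau}.
$$
If $\tau'<\tau$, this is at least a constant times $\eta^2r_3$. If $\tau'=\tau$, then $n\le s\log(1+y)\le s\sqrt y\le\sqrt{ps}$, so $h_*=n/\sqrt p$ and $V\ge\eta/8$. In both cases $V\gtrsim\eta^2\min(1,r_3)$.

It remains to check that $\|h_*q\|_{\psi_2}\lesssim1$. By Lemma 1, $h_*Eq\le\eta p/(sL)\lesssim1$. For the fluctuation we need $h_*^2\lesssim k\log(1+1/\pi)$.

- If $s\ge p^{2/3}$, then $h_*^2\le s\lesssim k$.
- If $s<p^{2/3}$, then $\pi\lesssim\sqrt{s/p}\le p^{-1/6}$, so $h_*^2\le s\log p\lesssim k\log(1+1/\pi)$.

Hence (17) gives $\chi^2\lesssim\eta$.

**Step 3 (the term $r_2$).** We may assume $r_2\ge r_1$. The inequalities $\log(1+y_1)\le y_1$ and $\log(1+y_1)\le\sqrt{y_1}$ then give, respectively,
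$$
n\le p,\qquad s\ge\sqrt n. \tag{18}
$$

*The two priors.* Use (15) with $y=y_1$. Put $\gamma^2=\tau'/(\tau+\tau')$ and $\alpha^2=1-\gamma^2\ge1/2$. Then
$$
\eta\min(1,r_2)\lesssim\gamma^2\le\eta r_2 .
$$
Let $v=\alpha e_1+\gamma u=\mu/\|\mu\|$ under the null, and $v=\alpha e_1-\gamma u$ under the alternative.

On the coordinates $\{1\}\cup\mathcal I$, let $\Pi=I-vv^T$. Let $O$ be an independent $(1+kL)\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. For a small constant $\rho=\rho(\kappa)$, define on $(\{1\}\cup\mathcal I,\ \mathcal J)$
$$
\Omega=\begin{pmatrix}I&\rho\,\Pi O\\ \rho\,O^T\Pi&I+\rho^2O^T\Pi O\end{pmatrix}.
$$
With probability $1-o(1)$ we have $\|O\|\le3$, and then the correlation matrix $\Sigma$ of $(I+\Omega)/2$ satisfies (3). The variances equal one on the support of $\mu$, so the standardized mean is $\mu$ itself.

Under the null, $\Pi\mu=0$ and hence $\Sigma\mu=\mu$. Under the alternative, $\|\Pi\mu\|=2\alpha\gamma\|\mu\|$, and $\|O^T\Pi\mu\|\ge\|\Pi\mu\|/2$ with probability $1-o(1)$. Since $\mu$ vanishes on $\mathcal J$,
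$$
V\ge\|(\Sigma\mu)_{\mathcal J}\|^2/\|\mu\|^2\gtrsim\gamma^2 .
$$

*Integrating out $O$.* Arrange $\xi_1,\dots,\xi_N$ as the rows of a matrix. Its columns in $\{1\}\cup\mathcal I$ form a standard Gaussian matrix $Z$, independent of $(u,W,O)$. Put $\beta=\rho^2/d$. Given $(Z,u,W)$, the $d$ columns in $\mathcal J$ are independent centred Gaussian vectors in $\mathbb R^N$, with covariance
$$
C_v+\beta ZZ^T,\qquad C_v=I-\beta(Zv)(Zv)^T .
$$
Write $Zv=\alpha g+\gamma w$, where $g=Ze_1$ and $w=\pm Zu$ according to the hypothesis. The event
$$
\mathcal E=\{\|g\|^2\le2N,\ \|w\|^2\le2N\}
$$
has probability $1-o(1)$. By (18), $C_v\succeq I/2$ on $\mathcal E$ when $\rho$ is small.

On $\mathcal E$, each column can therefore be generated by drawing from $\mathcal N(0,C_v)$ and adding independent $\mathcal N(0,\beta ZZ^T)$ noise. The addition uses only $Z$ and cannot increase total variation. It suffices to compare the two laws before it.

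*A common reference law.* For either hypothesis, let $P$ be the sub-probability law of $W$, $Z$ and the $d$ draws from $\mathcal N(0,C_v)$, restricted to $\mathcal E$. Let $P_*$ give $(W,Z)$ their original joint law and draw the $d$ vectors from $\mathcal N(0,C_*)$. Here $C_*=I-\beta\alpha^2gg^T$ if $\|g\|^2\le2N$, and $C_*=I$ otherwise. The law $P_*$ is the same for both hypotheses.

For $f=dP/dP_*$ we have $E_{P_*}f=1-o(1)$. By (14),
$$
E_{P_*}f^2=E\big[1_{\mathcal E}1_{\mathcal E'}\det(I-HH')^{-d/2}\big], \tag{19}
$$
where primes refer to a second posterior draw $u'$, and
$$
H=-\beta\,C_*^{-1/2}\{\alpha\gamma(gw^T+wg^T)+\gamma^2ww^T\}C_*^{-1/2}.
$$
On $\mathcal E$, the matrix $H$ has rank at most two, and $\|H\|\le12\beta\gamma N\le1/2$ for small $\rho$.

Write $\langle x,z\rangle=x^TC_*^{-1}z$. Expanding,
$$
\begin{aligned}
\beta^{-2}\operatorname{tr}(HH')={}&2\alpha^2\gamma^2\{\langle g,g\rangle\langle w,w'\rangle+\langle g,w\rangle\langle g,w'\rangle\}\\
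&+2\alpha\gamma^3\{\langle g,w\rangle+\langle g,w'\rangle\}\langle w,w'\rangle+\gamma^4\langle w,w'\rangle^2 .
\end{aligned}
$$
On $\mathcal E\cap\mathcal E'$ all these inner products are $O(N)$, and $C_*^{-1}=I+c_ggg^T$ with $0\le c_g\le2\beta$. Also
$$
-\log\det(I-HH')=\operatorname{tr}(HH')+O(\|H\|^2\|H'\|^2).
$$
With $\theta=\gamma^2N^2/d$, it follows that on this event
$$
-\frac d2\log\det(I-HH')\lesssim\theta\Big(\frac{|w^Tw'|}N+\frac{|g^Tw|\,|g^Tw'|}{N^2}\Big)+\frac{\theta^2}d. \tag{20}
$$

*Bounding the exponent.* Given $(u,u')$, the entries of $(w,w')$ are $N$ independent standard normal pairs with correlation $q$, and they are independent of $g$. Hence $\|w^Tw'/N-q\|_{\psi_1}\lesssim N^{-1/2}$. On $\{\|g\|^2\le2N\}$, the second fraction in (20) has $\psi_1$-norm $O(1/N)$.

By Lemma 1, the right side of (20), restricted to $\mathcal E\cap\mathcal E'$, thus has $\psi_1$-norm at most a constant times
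$$
\theta\Big(\frac{ys}p+\frac{(1+y)^{1/4}}{\sqrt p}+\frac1s+\frac1{\sqrt n}\Big)+\frac{\theta^2}p. \tag{21}
$$
For $y=y_1$ we have
$$
\frac{ys}p=\sqrt{\frac\tau n},\qquad\theta\lesssim\frac{\eta r_2n^2}p=\eta\sqrt{\frac n\tau}\cdot\frac{\log(1+y)}y .
$$
The function $(1+y)^{1/4}\log(1+y)/y$ is bounded. Together with (18), this makes every term of (21) of order at most $\eta$.

Therefore $E_{P_*}f^2\le1+O(\eta)$ by (19), and $E_{P_*}|f-1|\lesssim\sqrt\eta+o(1)$. This holds under both hypotheses, so the two laws of the data are within $O(\sqrt\eta)+o(1)$ in total variation.

Finally, choose $\eta$ small and $p_0$ large, and apply the step that corresponds to the largest of $r_1,r_2,r_3$. ∎

### A.3 Proof of Corollary 1

We apply Theorems 1 and 2 with $\delta=1/3$.

(a) If $n<\sqrt p$, then $r>1$. Otherwise $y_2=1/h\le1$, so $r_3\asymp p^{3/2}/(n^2\tau)$, and
$$
r_2\le\frac p{n^{3/2}\sqrt\tau}\lesssim\sqrt{r_1r_3}.
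$$
Solving $r_1+r_3\asymp\varepsilon$ gives the claim. The set $T$ is empty, so no minimization is needed.

(b) Put $\ell=\log(1+p^{3/4}/s)$ and $n_0=\sqrt p+s\ell$. Note that $s\ell\le\min\{p^{3/4},\sqrt{sp^{3/4}}\}$.

Let $n\ge Kn_0$ with $K$ large. Then $r_1\le1/K$, and $y_1\le p^{3/4}/s$ gives $r_2\le1/K$. By monotonicity in $h$,
$$
r_3\le\frac sn\log\Big(1+\frac{p^{3/2}}{ns}\Big).
$$
If $s\ge p^{3/4}$, this is at most $p^{3/2}/n^2\lesssim K^{-2}$. Otherwise $n\ge s$, and it is at most $2s\ell/n\le2/K$. For large $p$ we also have $\lceil Kn_0\rceil\le\sqrt{ps\log p}$, so $\tilde Q=0$ at this sample size.

Conversely, let $n\le n_0/2$. Either $n\le\sqrt p$ and $r_1\ge1$, or $n\le s\ell$. In the second case $h=n/\sqrt p$ and $y_2\ge p^{3/4}/s$, so $r_3\ge s\ell/n\ge1$. ∎

### A.4 Proof of Proposition 1

Given the training data, a new observation minus its class mean has law $\bar P$, the posterior mixture of the laws $\mathcal N(0,\Sigma)$. The Bayes error for the classes $\mathcal N(\mp e_1,I)$ is $1-\Phi(1)=1-\Phi(\Gamma^{1/2})$. A classifier can improve on it by at most the total variation distance between $\bar P$ and $\mathcal N(0,I)$.

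For two posterior draws $b,b'$, identity (14) gives
$$
E\chi^2\{\bar P,\mathcal N(0,I)\}=E(1-\rho^2b^Tb')^{-1}-1\le E|b^Tb'| .
$$
The mutual information satisfies $I(b;b')\le I(b;\text{data})\le-n\log(1-\rho^2)\le n$. For independent prior draws, $E\exp\{(p-1)(b^Tb')^2/4\}\le\sqrt2$. The variational inequality for relative entropy then yields
$$
\tfrac14(p-1)E(b^Tb')^2\le n+\log\sqrt2 .
$$
The expected total variation distance is therefore $O\{(n/p)^{1/4}\}$. ∎
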